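# Beyond Pairs: Assigning Range-Sensor Teams of Any Size under the Inverse Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to divide range sensors into disjoint teams, one per target. The value of a team is Zhou and Tokekar's lower bound on the inverse condition number of its observability matrix, and the goal is to maximize the total value. They gave a $1/3$-approximation when every team is a pair. They gave no guarantee for teams of unrestricted size, because the measure is neither monotone nor submodular.

We remove the restriction to pairs and raise the ratio to $1-\varepsilon$ in the plane. Each target may have any limit, or no limit, on the size of its team. The algorithm is deterministic. For fixed $\varepsilon$ it runs in quasi-polynomial time, provided the nonzero speed bounds of the targets are within a polynomial factor of each other. In randomized polynomial time, with no assumption on speeds, we obtain expected ratio $2\ln2-1-\varepsilon\approx0.386$ in the plane and $1/(d+1)-\varepsilon$ in any fixed dimension $d$. Finally, in three dimensions the problem is NP-hard to approximate within some constant, even with stationary targets and teams of at most three.

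## I. Introduction

How well a target can be tracked depends on which sensors measure it. The condition number of the observability matrix is a standard way to quantify this [3], [4]. It cannot be computed when the target's control input is unknown, so Zhou and Tokekar [1] derived a lower bound on its inverse and used that bound to assign sensors to targets. Their greedy algorithm is a $1/3$-approximation for assigning disjoint pairs [1, Theorem 6]. For teams of $k$ sensors the ratio falls to $1/(k+1)$ [2]. For teams of unrestricted size, they showed that the bound is neither monotone nor submodular and turned to other measures.

Pair assignment is a case of weighted 3-set packing. Following [5], [6], Wang, Yu and Yu [7] obtained ratio $2/3-\varepsilon$ for that problem. For teams of a large fixed size $k$, set packing gives ratio $(4+o(1))/k$, which is optimal for arbitrary weights unless NP = ZPP [8], [9]. Geometric approximation schemes are known for pairs of sensors in special positions, such as on a line, under other measures [10]–[12]. Brown, Laddha and Singh [13] give a scheme for choosing a single set of vectors with large minimum eigenvalue in fixed dimension. To our knowledge, no constant ratio was known for the measure of [1] with many targets and teams of unrestricted size.

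Our first contribution is a pair of inequalities that take the place of submodularity (Section III). The first of them leads to a randomized polynomial-time algorithm in any fixed dimension whose ratio does not depend on team size. In the plane the ratio exceeds $1/3$ (Section IV-A).

Our second and main contribution is a $(1-\varepsilon)$-approximation in the plane for teams of any size (Theorem 4). It covers both assignment problems of [1] under the inverse condition number bound. It is quasi-polynomial when the nonzero speed bounds are within a polynomial factor of each other, as they are when all targets share one bound.

Our third contribution shows that such a scheme cannot exist in three dimensions unless NP has quasi-polynomial-time algorithms (Section IV-C).

Unlike the greedy bound of [1], our results do not hold for arbitrary value functions. For pairs, the polynomial-time ratio of [7] remains better than our polynomial-time ratio.

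## II. Problem Formulation for Team Assignment

There are $N\ge2$ sensors and $L$ targets, at $n=N+L$ distinct rational points of $\mathbb R^d$, where $d\ge2$. Each target $t$ has a rational speed bound $u_t\ge0$ and a size limit $k_t\in\{2,\dots,N\}$.

A *fragment* is a set of these points with at most one target. A *team* is a fragment with a target. We write $\#F$ for the number of sensors in $F$. A team with target $t$ is *feasible* if $\#F\le k_t$. For a team $F=S\cup\{t\}$, let

$$M(F)=\sum_{p\in S}(p-t)(p-t)^T,\qquad \omega(F)=\sqrt{\frac{\lambda_{\min}(M(F))}{\lambda_{\max}(M(F))+u_t^2}},$$

with $\omega(F)=0$ if $M(F)$ is singular. This is the lower bound of [1, Theorem 1]. We abbreviate $\tau(F)=\operatorname{tr}M(F)$ and $\Delta(F)=\det M(F)$.

**Problem 1 (Team Assignment).** Find pairwise disjoint feasible teams that maximize $\sum_F\omega(F)$.

Taking $k_t=N$ for all $t$ gives the General Assignment problem of [1]. Taking $k_t=2$ and $N\ge2L$ gives Unique Pair Assignment, since incomplete pairs have value zero and can be filled with spare sensors.

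We denote the optimum by OPT. We assume $\mathrm{OPT}>0$, which can be tested on teams of $d$ sensors. Values of $\omega$ may be irrational, but they can be approximated to any relative accuracy $\theta$ in time polynomial in the input length and $\log(1/\theta)$.

## III. Bounding the Observability of a Team

We first bound what a team loses when sensors are taken from it. Let $F=S\cup\{t\}$ have $\Delta(F)>0$. By the Cauchy–Binet formula, the numbers $\Delta(B\cup\{t\})/\Delta(F)$, over the $d$-element sets $B\subseteq S$, sum to one. Let $B_F$ be a random set with this distribution. Put $\ell_p=\Pr[p\in B_F]$, so that $\sum_{p\in S}\ell_p=d$.

**Theorem 1.** For every $T\subseteq S$,

$$\omega(T\cup\{t\})\ \ge\ \omega(F)\Pr[B_F\subseteq T]\ \ge\ \omega(F)\Big(1-\sum_{p\in S\setminus T}\ell_p\Big).$$

*Proof.* Let $M=M(F)$, $M'=M(T\cup\{t\})$ and $A=M^{-1/2}M'M^{-1/2}$. The eigenvalues of $A$ lie in $[0,1]$, so the smallest, $\mu$, is at least $\det A$. From $\mu M\preceq M'\preceq M$ we get
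$$\omega(T\cup\{t\})\ge\sqrt\mu\,\omega(F)\ge\omega(F)\det A.$$
By Cauchy–Binet, $\det A=\Pr[B_F\subseteq T]$. The second inequality is a union bound. ∎

In particular, let $d=2$ and $\#F\le(1+\gamma)k_t$. Deleting the excess sensors with the smallest $\ell_p$ makes $F$ feasible and keeps at least a $1-2\gamma$ fraction of its value. We call this *trimming*.

Next we bound teams from above. A *price system* gives each sensor and target a price $y\ge0$ so that $\omega(F)\le y(F)$ for every feasible team. Here $y(F)$ is the total price of the points of $F$.

**Theorem 2.** Let $d=2$, let $y$ be a price system, and let $c\ge1$. Every team with target $t$ and $\#F\le ck_t$ satisfies

$$\Delta(F)\le 2c^2\,y(F)^2\,\tau(F)\big(\tau(F)+u_t^2\big).$$

*Proof.* In the plane,
$$\Delta=\omega^2\lambda_{\max}(\lambda_{\max}+u_t^2).\tag{1}$$
So every feasible team contained in $F$ has determinant at most $y(F)^2\tau(F)(\tau(F)+u_t^2)$. If $F$ is feasible we are done. Otherwise, keep a uniformly random set of $k_t$ of its $m$ sensors. By Cauchy–Binet the expected determinant is
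$$\Delta(F)\,\frac{k_t(k_t-1)}{m(m-1)}\ge\frac{\Delta(F)}{2c^2}.\qquad∎$$

**Remark 1.** Equation (1) is where the plane is essential. In three dimensions the determinant also involves the middle eigenvalue, which $\omega$ ignores.

## IV. Assignment Algorithms

### A. A polynomial-time algorithm for teams of any size

The configuration linear program has a variable $x_F\ge0$ for each feasible team. It maximizes $\sum_Fx_F\,\omega(F)$ subject to $\sum_{F\ni v}x_F\le1$ for each sensor or target $v$. Call its value LP. Then $\mathrm{LP}\ge\mathrm{OPT}$, and the feasible dual solutions are exactly the price systems.

**Lemma 1.** Fix $d$ and let $0<\eta<1$. In deterministic time polynomial in the input length and $1/\eta$, one can find a feasible $x$ of value at least $(1-\eta)\mathrm{LP}$ and a price system of total at most $\mathrm{LP}/(1-\eta)$.

Proofs not given in the text are in the appendix.

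**Theorem 3.** For fixed $d$, Problem 1 has a randomized algorithm, polynomial in the input length and $1/\varepsilon$, with expected ratio at least $1/(d+1)-\varepsilon$. For $d=2$ the ratio is at least $2\ln2-1-\varepsilon$. Moreover, $\mathrm{LP}\le(d+1)\mathrm{OPT}$.

Theorem 1 lets us use the random-order rounding of Feige et al. [14]. In the plane we also delay frequent claimants, in the spirit of fair contention resolution [15].

*Proof.* Let $x$ be feasible. Independently, each target $t$ draws one of its teams $F_t$ with the probabilities $x_F$, taking no sensors with the remaining probability. It also draws a uniform $\xi_t\in[0,1)$. It claims each sensor of $F_t$ at a time specified below, and each sensor goes to its earliest claimant.

Fix $t$, $F_t$ and a set $B$ of $d$ sensors of $F_t$. Suppose we show that $t$ always wins all of $B$ with probability at least $\alpha$. Then, by Theorem 1, the expected total is at least $\alpha$ times the value of $x$.

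For general $d$, let $t$ claim at time $\xi_t$. For $j\ne t$ put $\pi_j=\Pr[F_j\cap B\ne\emptyset]$, so that $\sum_j\pi_j\le d$. Given $\xi_t=\xi$, target $t$ wins $B$ with probability
$$\prod_j(1-\xi\pi_j)\ge\prod_j(1-\xi)^{\pi_j}\ge(1-\xi)^d.$$
Integrating gives $\alpha=1/(d+1)$. Applied to an optimal $x$, this shows $\mathrm{LP}\le(d+1)\mathrm{OPT}$.

For $d=2$, put $x_{tp}=\Pr[p\in F_t]$ and let $t$ claim $p$ at time $c_{tp}=\xi_t/(1-x_{tp}\xi_t)$. Condition on $\xi_t=\xi$. Target $j$ claims $p$ earlier only if $p\in F_j$ and $\xi_j<c_{tp}/(1+x_{jp}c_{tp})$. This has probability at most $a_{jp}/(1+a_{jp})$, where $a_{jp}=x_{jp}c_{tp}$. Also
$$\sum_{j\ne t}a_{jp}\le(1-x_{tp})c_{tp}\le\xi.$$
Let $a_j$ be the mean of $a_{jp}$ over the two sensors of $B$. By a union bound and concavity, $j$ claims neither of them earlier with probability at least
$$1-\frac{2a_j}{1+a_j}=e^{-2\operatorname{artanh}a_j}.$$
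Since $\operatorname{artanh}$ is superadditive on $[0,1)$ and $\sum_ja_j\le\xi$, the product over $j$ is at least $(1-\xi)/(1+\xi)$. Its integral over $[0,1]$ is $2\ln2-1$. Lemma 1 completes the proof. ∎

### B. A $(1-\varepsilon)$-approximation algorithm in the plane

Let $\rho$ be the ratio of the largest to the smallest nonzero speed bound, with $\rho=1$ if all are zero.

**Theorem 4.** For $d=2$ and arbitrary size limits, a deterministic algorithm finds a solution of Problem 1 of value at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is
$$n^{\log(2\rho)\,(\varepsilon^{-1}\log n)^{O(1)}}$$
times a polynomial in the input length.

No assumption is made on distances, angles or the size of OPT. This rules out snapping points to a coarse grid, because a tiny displacement can change the value of a nearly collinear team by a large factor. Instead, we replace fragments by other actual fragments of almost the same price. The error is a small linear combination of contributions from actual teams, which Theorem 2 controls.

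We use shifted quadtrees [17], [18], Bentley–Saxe merging [19], linearization as in the construction of coresets [20], and barycentric spanners [21]. Assume that $q=1/\varepsilon$ is an odd integer greater than $100$. It suffices to prove the ratio $1-30\varepsilon$.

**1) Rounding and pricing.** Round each nonzero speed bound up to a power of $1+\varepsilon$ times the smallest one. Round each size limit down to an integer of the form $\lceil2(1+\varepsilon)^j\rceil$ with $j\ge0$. By trimming, the optimum keeps at least a $1-3\varepsilon$ fraction of its value. A solution of the rounded instance is feasible in the original and is worth at least as much there. From now on OPT refers to the rounded instance.

The *kind* of a target is the pair $(u_t,k_t)$. There are $O(\varepsilon^{-2}\log n\log(2\rho))$ kinds.

Compute prices by Lemma 1 with $\eta=1/4$, and add the average price to every price. By Theorem 3 the total is at most $8\,\mathrm{OPT}$. Each price is at least $1/(2n)$ of the total.

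**2) The quadtree.** Scaling all coordinates and speeds by one factor leaves $\omega$ unchanged. After scaling and translating, the coordinates are multiples of $2n$ in $[0,2^b)$, where $b$ is polynomial in the input length. We try each of the $q$ shifts of the point set by $(j2^b/q)(1,1)$, for $0\le j<q$.

A *cell* of level $i\in\{0,\dots,b+1\}$ is a half-open dyadic square of side $2^i$ that contains an input point. Let $D(p,t)$ be the side of the smallest cell containing $p$ and $t$. For a team $F=S\cup\{t\}$ and a level $a$, define
$$\Lambda_a(F)=\sum_{p\in S}\max\{D(p,t),2^a\}^2.$$
We always have $\tau(F)\le2\Lambda_a(F)$.

**3) Gates.** The quadtree may be very deep, so we also organize the points into *buckets*. Each point is a bucket, *live* at its level-0 cell. At a higher cell $Q$, collect the buckets live at its children. While two have equal size, replace them by their union. The remaining buckets are live at $Q$. They partition the points of $Q$, and there are at most $1+\log_2n$ of them.

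Put $h=\lceil\log_2(4qn)\rceil$. We define *gates* of two types, each with a support and a list of inputs.

- Each bucket is a gate and is its own support. Its inputs are the two buckets that formed it. A single point has no inputs.
- For a cell $Q$ of level $i$ and an integer $a$ with $\max\{0,i-h\}\le a\le i$, the pair $(Q,a)$ is a gate. Its support is the set of points in $Q$. If $a=i$, its inputs are the buckets live at $Q$. Otherwise they are the gates $(Q',a)$ for the children $Q'$ of $Q$.

The supports of the inputs partition the support of a gate. Hence a gate and the gates below it form a tree, of height at most $H=h+1+\lceil\log_2n\rceil$.

**Lemma 2.** For some shift, there are disjoint feasible teams of total value at least $(1-4\varepsilon)\mathrm{OPT}$, each of which lies in the support of a gate $(Q,a)$ with $0<\Lambda_a(F)\le5q^2\tau(F)$.

*Proof.* Fix $p$ and $t$, and let $2^i$ be the smallest power of two that is at least $q\|p-t\|$. If $i>b$, then $D(p,t)\le2^i$ for every shift. Otherwise, since $q$ is odd, the shifts modulo $2^i$ run once through the multiples of $2^i/q$. In each coordinate, at most one of them puts a level-$i$ boundary between $p$ and $t$. Thus $D(p,t)\le2q\|p-t\|$ for all but at most two shifts.

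From each optimal team of positive value, delete the sensors that violate this inequality. By Theorem 1, the average loss over the shifts is at most $4\varepsilon\,\mathrm{OPT}$. Choose a shift with at most this loss, and discard teams without sensors.

For a remaining team, let $R=\max_p\|p-t\|\ge2n$, and choose $a$ with $2^a\le R/n<2^{a+1}$. The smallest cell $Q$ containing the team has side between $R/\sqrt2$ and $2qR$. So $(Q,a)$ is a gate, and
$$\Lambda_a(F)\le4q^2\tau(F)+n(R/n)^2\le5q^2\tau(F).\qquad∎$$

**4) States.** Write $\bar p=(p,1)\in\mathbb R^3$, and let $G(F)$ be the sum of $\bar p\bar p^T$ over the sensors of $F$. We give each fragment a feature vector $\phi(F)$.

- If $F$ has no target, $\phi(F)$ lists the six distinct entries of $G(F)$.
- If $F$ has target $t$, then $\phi(F)$ lists all products of a monomial of degree at most two in $t$ with a monomial of degree at most two in those six entries. There are $r=6\cdot28=168$ products.

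With $P_t=[\,I\mid-t\,]$, every team satisfies
$$M(F)=P_tG(F)P_t^T,\qquad\Delta(F)=\bar t^{\,T}\operatorname{adj}(G(F))\,\bar t.\tag{2}$$
The second identity holds because $\bar t$ is the cross product of the rows of $P_t$.

Let $\delta=c_1\varepsilon^8/H$ for a sufficiently small absolute constant $c_1>0$. The *label* of a nonempty fragment at a gate records the kind of its target, or that it has none. It also records $\lfloor\log_{1+\delta}(\cdot)\rfloor$ of $y(F)$, of $\#F$ and, for a team at a gate $(Q,a)$, of $\Lambda_a(F)$. Here $\log0=-\infty$.

Working upward, we give each gate a list of fragments called its *states*. A single point has itself as its only state. At any other gate, a *candidate* is a nonempty fragment formed as a union of at most one state from each input.

Among the candidates with a given label, choose *pivots* whose feature vectors form a maximum-volume basis of the span of all their feature vectors. By Cramer's rule, every candidate with that label has coordinates in $[-1,1]$ in this basis. Two candidates are equivalent if their labels agree and their coordinates agree after rounding down to multiples of $\delta$. Keep one candidate from each class as a state, and write $[X]$ for the state equivalent to $X$. Then
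$$\phi([X])-\phi(X)=\sum_{j=1}^r\beta_j\,\phi(X^j),\qquad|\beta_j|\le\delta,\tag{3}$$
where $X^1,\dots,X^r$ are the pivots for the label of $X$, repeated if necessary.

Each of the three numerical parts of a label takes $O(H/\delta)$ values, and each label has at most $(2/\delta+2)^r$ classes. So every gate has at most
$$s=\log(2\rho)\,(\varepsilon^{-1}\log n)^{O(1)}$$
states.

For a fragment $F$ in the support of a gate $g$, define its *representative* by
$$\operatorname{rep}_g(F)=\Big[\bigcup_{f\text{ input of }g}\operatorname{rep}_f(F\cap\operatorname{supp}f)\Big].$$
The empty set represents itself, as does a point at its single-point gate. A state $Z$ of $(Q,a)$ is *accepted* if it is a team, with target $t$ say, and
$$1\le\#Z\le(1+\varepsilon)k_t,\qquad\Lambda_a(Z)\le10q^2\tau(Z).$$

**Lemma 3.** Let $F$ be a team with target $t$ in the support of $g=(Q,a)$, and let $F'=\operatorname{rep}_g(F)$.

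(i) If $F$ is feasible and $0<\Lambda_a(F)\le5q^2\tau(F)$, then $F'$ is accepted.

(ii) If $F'$ is accepted, then $\#F\le(1+3\varepsilon)k_t$ and $|\omega(F)-\omega(F')|\le\varepsilon\,y(F)$.

**5) The dynamic program.** A *plan* is a family of disjoint teams, each with a gate $(Q,a)$ at which its representative is accepted. Its *score* is the total value of the representatives. Different teams may have the same representative.

**Lemma 4.** A plan with at least $1-\varepsilon$ times the maximum score can be found in time $n^{O(sH)}$ times a polynomial in the input length.

*Proof.* A gate has at most $(s+1)^H$ candidates. So all pivots and states can be found by exhaustive search within the time bound.

Start with one token at each single-point gate, and allow two kinds of move. A *merge* chooses a candidate $X$ of a gate $g$, consumes one token in each of the input states that form $X$, and creates a token at $g$ in state $[X]$. A *completion* removes a token in an accepted state $Z$ and earns $\omega(Z)$, rounded down to relative accuracy $\varepsilon$.

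A token at $g$ built from the points of $F$ is in state $\operatorname{rep}_g(F)$. Hence every sequence of moves yields a plan, and every plan arises this way. The available moves depend only on the number of tokens in each state.

Associate each gate with the cell at which it was created. Moves can be reordered so that those of a cell follow those of its descendants. After the moves of $Q$, only the tokens at the gates $(Q,a)$ and at the buckets live at $Q$ can still be used. For each vector counting these tokens by gate and state, store the best earnings inside $Q$ and a sequence of moves achieving them.

To compute this table, combine the tables of the at most four children. Then find longest paths in the acyclic graph whose vertices are count vectors and whose arcs are the moves of $Q$. Only $O(H)$ gates are involved and there are at most $n$ tokens, so this graph has size $n^{O(sH)}$. There are at most $n(b+2)$ cells. ∎

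> **Algorithm 1: Planar Team Assignment**
>
> 1. Round the speeds and size limits, and compute prices.
> 2. For each of the $q$ shifts, build the gates and states and compute a plan by Lemma 4.
> 3. Trim the teams of each plan, and return the best resulting assignment.

*Proof of Theorem 4.* The prices of disjoint teams sum to at most $8\,\mathrm{OPT}$. By Lemmas 2 and 3, some shift therefore has a plan of score at least $(1-12\varepsilon)\mathrm{OPT}$. For that shift, Lemma 4 finds a plan of score at least $(1-13\varepsilon)\mathrm{OPT}$.

By Lemma 3(ii), its teams have total value at least $(1-21\varepsilon)\mathrm{OPT}$, and trimming keeps a $1-6\varepsilon$ fraction of this. With the initial rounding, the ratio is at least
$$(1-21\varepsilon)(1-6\varepsilon)(1-3\varepsilon)\ge1-30\varepsilon+\varepsilon^2.$$
The last term allows the final comparison to be made to relative accuracy $\varepsilon^2$. The running time follows from Lemmas 1 and 4 and the bounds on $s$ and $H$. ∎

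### C. Hardness in three dimensions

**Theorem 5.** There is a constant $c_0>0$ such that, for $d=3$, it is NP-hard to approximate Problem 1 within a factor $1-c_0$. This holds even when $u_t=0$ and $k_t=3$ for all targets.

The proof encodes a matching problem in the middle singular direction of nearly coplanar teams, the direction identified in Remark 1.

## V. Conclusion

The inverse condition number bound can be optimized over teams of any size, although it is neither monotone nor submodular. In the plane, with comparable nonzero speed bounds, we obtained ratio $1-\varepsilon$ in quasi-polynomial time. In each fixed dimension we obtained a constant expected ratio in polynomial time, and in three dimensions we showed that ratios close to one are NP-hard to achieve.

The exponents in Theorem 4 are large, and we do not propose the scheme as a practical algorithm. We leave open whether it can be made polynomial for unrestricted teams, and whether the dependence on $\rho$ can be removed.

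## Appendix

### Proof for Lemma 1

Let $\theta=\eta/3$. Given any nonnegative prices $y$, we first construct a polynomial list of feasible teams with the following property. For every feasible $F$ with $\omega(F)>0$, some listed $F'$ has $y(F')\le y(F)$ and $\omega(F')\ge(1-\theta)\omega(F)$.

Enumerate a target $t$ and $d$ sensors whose vectors $p-t$ are independent, and use these vectors as a basis. Keep only the sensors whose vectors have all coordinates in $[-1,1]$. Round the entries of their outer products down to multiples of $\theta/(2dN)$. For fixed $d$ there are polynomially many rounded sums. A knapsack dynamic program finds a cheapest sensor set for each rounded sum and each cardinality up to $k_t$. List the resulting teams.

Given $F$, consider a maximum-volume basis among its vectors. By Cramer's rule all its sensors are kept, and $M(F)\succeq I$ in these coordinates. The listed team $F'$ with the same cardinality and rounded sum costs no more and has $\|M(F')-M(F)\|\le\theta$. Hence
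$$(1-\theta)M(F)\preceq M(F')\preceq(1+\theta)M(F).$$
This relation does not depend on coordinates, and it gives $\omega(F')\ge(1-\theta)\omega(F)$.

We now use approximate separation, as in [16]. Fix rational approximations $\tilde\omega\in[(1-\theta)\omega,\omega]$. For a budget $V$, run the ellipsoid method on the system
$$y\ge0,\qquad\textstyle\sum_vy_v\le V,\qquad y(F)\ge\tilde\omega(F)\ \text{ for all feasible }F,$$
testing at each query point only the teams on its list. There are two outcomes.

- Some $y$ passes all tests. Then $y/(1-\theta)^2$ is a price system, so $\mathrm{LP}\le V/(1-\theta)^2$.
- Polynomially many constraints prove infeasibility. By duality, the primal program restricted to those teams has value greater than $V$, and we can solve it.

The first outcome occurs for $V\ge L$, and the second occurs for a sufficiently small $V=2^{-\mathrm{poly}}$. Binary search finds $V$ with the second outcome such that $(1+\theta)V$ has the first. Since $(1-\theta)^2/(1+\theta)\ge1-\eta$, the resulting $x$ and prices are as required. ∎

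### Proof for Lemma 3

Write $y=y(F)$, $\Lambda=\Lambda_a(F)$, $u=u_t$ and $k=k_t$. All gates in this proof belong to the tree rooted at $g$, and all constants in $O(\cdot)$ are absolute. We take $c_1$ small enough that $(1+\delta)^H\le1+\varepsilon$.

*Step 1: Quantities in the label.* The support of each gate either consists of all points of a cell of level at least $a$, or lies inside one cell of level $a$. Two gates with disjoint supports therefore lie in the same level-$a$ cell or in disjoint cells. In both cases:

(∗) The number $\max\{D(p,p'),2^a\}$ is the same for all $p$ in one support and $p'$ in the other.

Suppose a team is split among gates with disjoint supports. By (∗), its $\Lambda_a$ is the $\Lambda_a$ of the part containing the target, plus a fixed positive combination of the sensor counts of the other parts. For a team inside a bucket, $\Lambda_a$ is $4^a$ times its sensor count.

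Let $f$ be a gate of height $e\ge1$ whose support meets $F$. Let $X_f$ be the candidate that is rounded at $f$ in computing $F'$. Induction on $e$ now shows that every candidate of $f$ with the label of $X_f$ agrees with $F\cap\operatorname{supp}f$ in kind. They also agree within a factor $(1+\delta)^e$ in price, in sensor count and, if there is a target, in $\Lambda_a$.

In particular, $F'$ has the same kind as $F$, and their counts and values of $\Lambda_a$ agree within a factor $1+\varepsilon$. Under the hypothesis of either (i) or (ii), we thus have $1\le\#F\le(1+3\varepsilon)k$ and $\Lambda>0$.

*Step 2: Intermediate teams.* Let $F_e$ be the union of $\operatorname{rep}_f(F\cap\operatorname{supp}f)$ over the maximal gates $f$ of height at most $e$. Then $F_0=F$ and $F_H=F'$. The team $F_e$ arises from $F_{e-1}$ by replacing $X_f$ with $[X_f]$ at the gates of height $e$. These gates have disjoint supports.

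A *variant* is a team obtained from $F_{e-1}$ by replacing each of these $X_f$ with any candidate of $f$ that has the same label. By Step 1, a variant $Z$ has the same kind as $F$, and
$$y(Z)\le2y,\qquad\#Z\le4k,\qquad\tau(Z)\le2\Lambda_a(Z)\le4\Lambda.$$

Put $W=\min\{\Lambda^2,\ y^2\Lambda(\Lambda+u^2)\}$. Let $Z^*$ be a union of at most $r+1$ variants with a common target. It is a team of price $O(y)$ with $O(k)$ sensors. Theorem 2 and the inequality $\Delta\le\tau^2/4$ give
$$\tau(Z^*)=O(\Lambda),\qquad\Delta(Z^*)=O(W).\tag{4}$$

*Step 3: The error at one height.* First replace the part $X$ containing the target, if its gate has height $e$. Let $U$ be the rest of the team. For teams $X'$ in the support of that gate, $G(X'\cup U)=G(X')+G(U)$. By (2), both $\tau(X'\cup U)$ and $\Delta(X'\cup U)$ are then linear functions of $\phi(X')$. By (3), the replacement changes them by
$$\sum_j\beta_j\,\tau(X^j\cup U)\qquad\text{and}\qquad\sum_j\beta_j\,\Delta(X^j\cup U).$$
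Each $X^j\cup U$ is a variant. By (4), the changes are $O(\delta\Lambda)$ and $O(\delta W)$.

Call the resulting team $Z_0$. Now replace all the parts without a target at height $e$ at once, and let $E$ be the change in $M$. For $1\le j\le r$, let $Z_j$ be obtained from $Z_0$ by replacing each of these parts with its $j$-th pivot. Let $Z^*=Z_0\cup\dots\cup Z_r$.

The target is now fixed. So each part contributes to $M$ a positive semidefinite matrix that is linear in its feature vector. By (3),
$$\pm E\preceq\delta\sum_{j=1}^rM(Z_j)\preceq\delta r\,M(Z^*).$$
Also $A:=M(Z_0)$ satisfies $0\preceq A\preceq M(Z^*)$. It follows that $|\operatorname{tr}E|\le\delta r\,\tau(Z^*)$ and
$$|\det(A+E)-\det A|\le(2\delta r+\delta^2r^2)\,\Delta(Z^*).$$
To see the last inequality, change coordinates so that $M(Z^*)=I$ and use $\det(A+E)-\det A=\operatorname{tr}(\operatorname{adj}(A)E)+\det E$. If $M(Z^*)$ is singular, both determinants are zero.

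By (4), these changes are again $O(\delta\Lambda)$ and $O(\delta W)$, however many parts are replaced. Write $\tau,\Delta,\omega$ for the values at $F$, and $\tau',\Delta',\omega'$ for those at $F'$. Summing over the heights gives
$$|\tau-\tau'|\le\gamma\Lambda,\qquad|\Delta-\Delta'|\le\gamma W,\qquad\gamma=O(H\delta)=O(c_1\varepsilon^8).\tag{5}$$
We take $c_1$ small enough that $\gamma\le1/(40q^4)$.

*Step 4: Conclusion.* For (i), inequality (5) gives $\tau'\ge7\Lambda/(40q^2)$. Hence $\Lambda_a(F')\le(1+\varepsilon)\Lambda\le10q^2\tau'$. Step 1 gives $1\le\#F'\le(1+\varepsilon)k$, so $F'$ is accepted.

For (ii), acceptance gives $\Lambda\le20q^2\tau'$. By (5), both traces lie in $[\Lambda/(40q^2),\,4\Lambda]$. So the largest eigenvalues $\lambda$ and $\lambda'$ are at least $\Lambda/(80q^2)$. The formula $\lambda=(\tau+\sqrt{\tau^2-4\Delta})/2$, with (5) and $W\le\Lambda^2$, gives $|\lambda-\lambda'|=O(\sqrt\gamma\,\Lambda)$. Thus $\lambda/\lambda'=1+O(q^2\sqrt\gamma)$.

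Theorem 2 and $\tau\le2\lambda$ give $\omega^2=O(y^2)$. Using (1) and $W\le y^2\Lambda(\Lambda+u^2)$,
$$|\omega^2-\omega'^2|\le\frac{|\Delta-\Delta'|}{\lambda'(\lambda'+u^2)}+\omega^2\left|\frac{\lambda(\lambda+u^2)}{\lambda'(\lambda'+u^2)}-1\right|=O\big(q^4\gamma+q^2\sqrt\gamma\big)\,y^2.$$
The right side is $O(\sqrt{c_1})\,\varepsilon^2y^2$. Since $|\omega-\omega'|^2\le|\omega^2-\omega'^2|$, a small enough $c_1$ gives $|\omega-\omega'|\le\varepsilon y$. ∎

### Proof for Theorem 5

We use the following result of Petrank [22]. There are constants $\kappa$ and $c>0$ for which the following problem is NP-hard. The input is a set $\mathcal E\subseteq A\times B\times C$, where $|A|=|B|=|C|=m$ and each element lies in at most $\kappa$ triples. One must distinguish instances with $m$ disjoint triples from instances with at most $(1-c)m$. We may assume that every element lies in some triple. Put $E=|\mathcal E|\le\kappa m$.

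*Step 1: Zero-sum triples.* We adapt the pairing gadget used for 3-Partition in [23]. Take a unit vector $e_v$ for each element $v$ and one more unit vector $f$, in $J=3m+1$ coordinates. Each element gets one copy for each triple containing it. One copy has flag $s=1$, and the others have $s=0$. We form three classes of $3E$ items each.

- **Class 1:** $e_a+sf$ for each copy of each $a\in A$, and $e_a+e_b+2sf$ for each $(a,b,c')\in\mathcal E$ and $s\in\{0,1\}$.
- **Class 2:** $e_b+sf$ for each copy of each $b\in B$, $e_{c'}-2sf$ for each copy of each $c'\in C$, and $E$ zero vectors.
- **Class 3:** $-(e_a+e_b+2sf)$ for each $(a,b,c')\in\mathcal E$ and $s\in\{0,1\}$, and $-(e_a+e_b+e_{c'})$ for each $(a,b,c')\in\mathcal E$.

Call three items *balanced* if they come from the three classes and sum to zero. With $P=e_a+e_b+2sf$, the balanced triples have exactly the following forms:
$$\text{I: }(e_a+sf,\ e_b+sf,\ -P),\qquad\text{II: }(P,\ e_{c'}-2sf,\ -e_a-e_b-e_{c'}),\qquad\text{III: }(P,\ 0,\ -P).$$

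A perfect matching yields $3E$ disjoint balanced triples. Give each matched triple of $\mathcal E$ flag $1$ and every other triple flag $0$. For each, use forms I and II with its flag and form III with the opposite flag.

Conversely, take $3E-\mu$ disjoint balanced triples. For a pair $(a,b)$, let $\alpha_{ab}$ and $\beta_{ab}$ count those of forms I and II with $P=e_a+e_b+2f$. Let $\nu_{ab}$ count the unused items $-P$. There are equally many items $P$ and $-P$, so $\beta_{ab}\le\alpha_{ab}+\nu_{ab}$.

At least $m-\mu$ flag-1 copies from $C$ are used, and $\sum\nu_{ab}\le\mu$. Hence $\sum\min\{\alpha_{ab},\beta_{ab}\}\ge m-2\mu$. Each element has only one flag-1 copy, so $\alpha_{ab}\le1$, and choosing one form-II triple for each nonzero term gives disjoint triples of $\mathcal E$. In a no-instance, therefore, $\mu\ge cm/2\ge cE/(2\kappa)$.

*Step 2: Constants.* Let $X=(3,4,5)$. We choose a rational vector $Z$ close to $(0,0,1)$. For any three class indices, possibly repeated, let $X'$ and $Z'$ list the corresponding entries of $X$ and $Z$. Define
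$$\psi=\operatorname{dist}(Z',\mathbb RX')/\|X'\|.$$
At $Z=(0,0,1)$ this equals $\sqrt{\pi(1-\pi)}/5$, where $\pi$ is the share of $\|X'\|^2$ contributed by class 3. We have $\pi=1/2$ exactly when the three classes are distinct. So, for $Z$ near $(0,0,1)$, the value $\psi^*$ for distinct classes is strictly the largest.

For a vector $Y\notin\mathbb RX$, put
$$\chi(Y)=\frac{|Z\cdot(X\times Y)|}{\|X\|\,\|X\times Y\|}.$$
Then $\chi(Y)\le\psi^*$. Equality holds exactly when the components of $Y$ and $Z$ orthogonal to $X$ are perpendicular. In particular, $Y^*=X\times Z$ has $\chi(Y^*)=\psi^*$.

Let $\mathcal Y$ be the finite set of integer vectors in $[-26,26]^3$ outside $\mathbb RX$. For each $Y\in\mathcal Y$, equality confines $Z$ to a plane. Choose $Z$ off these planes. Then there is a constant $\zeta>0$ such that $\psi\le\psi^*-\zeta$ whenever a class is repeated, and $\chi\le\psi^*-\zeta$ on $\mathcal Y$.

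*Step 3: The instance.* Let $\eta>0$ be a small rational constant. Put $w=\eta^{J+2}$ and $\langle v\rangle=\sum_{i=1}^J\eta^iv_i$, and let $(g_1,g_2,g_3)=(2,-1,2)$. For each item $v$ of class $j$, place a sensor at
$$\big(X_j,\ \ g_j\langle v\rangle+\eta^{J+1}Y^*_j,\ \ wZ_j\big).$$
For each balanced triple $(v^1,v^2,v^3)$, place a target at $(0,\langle8v^1+3v^2\rangle,0)$ with $u_t=0$ and $k_t=3$. The instance has polynomial size.

Teams with fewer than three sensors have value zero. For three sensors, $\omega=\sigma_3/\sigma_1$, where $\sigma_1\ge\sigma_2\ge\sigma_3$ are the singular values of the matrix with rows $p-t$. Its columns have the form $X',Y,wZ'$.

Applying this matrix to the vectors $(-w\lambda,0,1)$, for $\lambda\in\mathbb R$, shows that $\sigma_3\le w\operatorname{dist}(Z',\mathbb RX')$. Also $\sigma_1\ge\|X'\|$. So every team has value at most $w\psi^*$, and a team with a repeated class has value at most $w(\psi^*-\zeta)$.

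Now take a team with items $v^1,v^2,v^3$ from classes $1,2,3$. Its middle column is $Y=\sum_{i=1}^{J+1}\eta^iY^{(i)}$, where $Y^{(J+1)}=Y^*$ and the other $Y^{(i)}$ are integer vectors in $[-26,26]^3$. Let $i_0$ be the first index with $Y^{(i_0)}\notin\mathbb RX$. Then
$$X\times Y=\eta^{i_0}\big(X\times Y^{(i_0)}+O(\eta)\big).$$
The product $\sigma_1\sigma_2$ is the spectral norm of the cofactor matrix, whose columns are $wY\times Z$, $wZ\times X$ and $X\times Y$. Hence
$$\sigma_1=\|X\|+O(\eta),\qquad\sigma_1\sigma_2=\|X\times Y\|+O(w),\qquad\sigma_1\sigma_2\sigma_3=w\,|Z\cdot(X\times Y)|.$$
Since $w\le\eta^{i_0+1}$, we get
$$\omega=w\big(\chi(Y^{(i_0)})+O(\eta)\big),$$
with constants that depend only on $Z$.

If the items are balanced and the team uses their own target, then $Y^{(i)}=-(2v^1_i+v^2_i)X$ for all $i\le J$. So $i_0=J+1$ and $\omega\ge w(\psi^*-O(\eta))$.

If the items are not balanced, then for any target some $i\le J$ has
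$$(1,-2,1)\cdot Y^{(i)}=2(v^1_i+v^2_i+v^3_i)\ne0.$$
Since $(1,-2,1)\cdot X=0$, this forces $i_0\le J$. Thus $\omega\le w(\psi^*-\zeta+O(\eta))$.

*Step 4: The gap.* There are $9E$ sensors, so at most $3E$ teams have positive value. A yes-instance has $\mathrm{OPT}\ge Ew\,(3\psi^*-O(\eta))$. By Step 1, a no-instance has
$$\mathrm{OPT}\le Ew\Big(3\psi^*-\frac{c\zeta}{2\kappa}+O(\eta)\Big).$$

To make all points distinct, move each by less than $\eta w$. Singular values are Lipschitz and $\sigma_1\ge5$, so each team's value changes by $O(\eta w)$ and both bounds persist. A sufficiently small constant $\eta$ leaves a constant multiplicative gap. ∎
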